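# SHARP THRESHOLDS FOR THE NUMBER OF VALUES OF A RELAXED COCOERCIVE LIPSCHITZ MAPPING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Convergence theorems for set-valued variational inequalities often assume that a mapping $A:H\to CB(H)$ is $(\kappa,\lambda)$-relaxed cocoercive and $L$-Lipschitz in the Hausdorff metric. We ask how many points $A(x)$ can then contain. In every real Hilbert space, $A$ is single-valued if $\kappa L^2<L+\lambda$, and in infinite dimensions this condition is sharp. In the plane we find, for each $m\ge2$, the least $L$ for which $A(x)$ can have $m$ points. For finite-valued mappings on $\mathbb R^n$, $n\ge2$, the threshold for two points is the same as in the plane. We apply the first result to a system of regularized nonconvex variational inequalities.

2020 Mathematics Subject Classification: 47H04, 47H10, 49J40, 49J53.

Key words and phrases: relaxed cocoercive mapping, Hausdorff metric, set-valued contraction, Apollonius ball, Lipschitz quotient, regularized nonconvex variational inequalities.

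## 1. Introduction

Projection methods for variational inequalities rest on a monotonicity condition and a Lipschitz condition. For set-valued mappings these two conditions interfere. Kenderov [10] proved that a monotone mapping is single-valued wherever it is lower semicontinuous, and Levy and Poliquin [11] obtained local results under weaker monotonicity conditions. Liu and Li [12] pointed out that, for this reason, several theorems on set-valued variational inclusions cover only single-valued data.

Relaxed cocoercivity appears to escape this objection. It requires
$$\langle u-v,x-y\rangle\ge-\kappa\|u-v\|^2+\lambda\|x-y\|^2,\qquad u\in A(x),\ v\in A(y),\tag{1.1}$$
which says nothing when $x=y$. The usual way to deduce monotonicity from (1.1) uses $\|u-v\|\le L\|x-y\|$ for all such $u,v$, and so assumes that $A$ is single-valued. Salahuddin [18] combines (1.1) with Lipschitz continuity in the Hausdorff metric to study a system of regularized nonconvex variational inequalities.

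Prompted by [18], we ask how many values such a mapping can have. Fix $\kappa,\lambda>0$ and put
$$a=\frac1{2\kappa},\qquad c=\frac{\sqrt{1+4\kappa\lambda}}{2\kappa},\qquad L_t=\frac c2\Big(t+\frac1t\Big)+\sqrt{a^2+\frac{c^2}4\Big(t-\frac1t\Big)^2}\quad(t\ge1).$$
The function $t\mapsto L_t$ is continuous, strictly increasing and unbounded, and $L_1=a+c$ is the positive root of $\kappa L^2=L+\lambda$. For $L$-Lipschitz mappings with nonempty closed bounded values that satisfy (1.1), we prove the following.

1. If $L<L_1$, then $A$ is single-valued. If $L\ge L_1$ and $\dim H=\infty$, the values can be isometric to any given nonempty closed bounded subset of $H$ (Theorem 4.2).
2. On $\mathbb R^2$ all values are finite, and a value with at least $m\ge2$ points is possible exactly when $L\ge L_m$ (Theorem 4.7).
3. On $\mathbb R^n$, $n\ge2$, a finite-valued mapping that is not single-valued exists exactly when $L\ge L_2$ (Theorem 4.7).

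We do not determine the threshold for mappings with infinite values when $3\le n<\infty$.

The main tool, Lemma 4.1, locates a fixed point of a set-valued contraction more precisely than Nadler's theorem [15] does. Its idea comes from pursuit games, where a faster pursuer can force capture arbitrarily near the initial Apollonius disc [4,7]. Saint Raymond [17] studied when a contraction $F$ with only one fixed point $p$ must satisfy $F(p)=\{p\}$. Lemma 4.1 implies this in Hilbert spaces, but we claim no priority for that consequence.

The closest finite-dimensional results concern Lipschitz quotient mappings [1]. In the plane these have finite fibres [8], whose size was bounded sharply by Maleva [13]. Kauranen, Luisto and Tengvall [9] found the sharp distortion below which mappings of bounded length distortion cannot branch. We use the winding map and the degree estimates familiar from this theory, applied to $(A+aI)^{-1}$. Two further steps are needed. First, this inverse is initially defined only on a closed set. Second, its Lipschitz and co-Lipschitz constants place the planar threshold only between $mc-a$ and $mc+a$. The exact value $L_m$ comes from a hyperbolic rotation of the graph.

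## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $CB(H)$ is the family of its nonempty closed bounded subsets, and $\widehat D$ is the Hausdorff metric. We write $\#C$ for the cardinality of $C$.

DEFINITION 2.1. Let $L>0$. A mapping $A:H\to CB(H)$ is called

(i) *$L$-Lipschitz* if $\widehat D(A(x),A(y))\le L\|x-y\|$ for all $x,y\in H$;

(ii) *$(\kappa,\lambda)$-relaxed cocoercive* if (1.1) holds for all $x,y\in H$;

(iii) *finite-valued* if every $A(x)$ is finite, with no uniform bound assumed.

We denote by $\mathcal R_L(H)$ the class of mappings satisfying (i) and (ii). It increases with $L$. A mapping satisfying (i) has closed graph.

LEMMA 2.2. [5] *Let $\Phi\ge0$ be continuous on a complete metric space $(\Gamma,d)$, let $\gamma_0\in\Gamma$ and let $\sigma>0$. There is $\gamma\in\Gamma$ such that $\Phi(\gamma)\le\Phi(\gamma_0)$ and $\Phi(\gamma')\ge\Phi(\gamma)-\sigma d(\gamma,\gamma')$ for all $\gamma'\in\Gamma$.*

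A *triod* is a union of three arcs that have a common endpoint and are otherwise disjoint. A *domain* is a connected open set. We write $H_c^*$ for integral Alexander–Spanier cohomology with compact supports [2].

PROPOSITION 2.3. *Let $n\ge2$.*

(a) [14] *A family of pairwise disjoint triods in $\mathbb R^2$ is at most countable.*

(b) [3,19], *see also* [16, I.4]. *If $f:U\to V$ is a continuous, proper, open mapping with finite fibres between domains in $\mathbb R^n$, then $\max_{x\in V}\#f^{-1}(x)=|\deg f|$.*

(c) *If $C\subset\mathbb R^n$ is connected, locally compact and not open, then $H_c^n(C)=0$.*

(d) [6, Chapter 2] *If $\omega:S^{n-1}\to S^{n-1}$ is $t$-Lipschitz for the geodesic distance, then $|\deg\omega|\le t^{n-1}$. If $t<2$, then $|\deg\omega|\le1$.*

For (c), note that $C$ is a proper closed subset of some domain $O$. The map $H_c^n(O\setminus C)\to H_c^n(O)$ is onto and $H_c^{n+1}(O\setminus C)=0$, so the exact sequence of the pair gives the claim.

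We also recall why the second part of (d) holds. We may assume that $\omega$ is onto. If $\omega(w)=-y$, then $\langle -w,v\rangle>0$ for every $v$ with $\omega(v)$ close to $y$, because $t<2$. A partition of unity now gives a continuous $\chi:S^{n-1}\to S^{n-1}$ with $\langle\chi(\omega(v)),v\rangle>0$ for all $v$. Thus $\chi\circ\omega$ is homotopic to the identity.

## 3. The System of Variational Inequalities and Its Set-Valued Mappings

In this section we relate the class $\mathcal R_L(H)$ to the system of [18] and give two equivalent forms of (1.1).

Let $K_r$ be a uniformly $r$-prox-regular set. For $i=1,\dots,N$, let $T_i,F_i:H\times H\to CB(H)$, $Q_i:H\times H\to H$, $g_i,h_i:H\to H$ and $\eta_i>0$, and put $x_{N+1}=x_1$. The problem is to find $x_i$ with $h_i(x_i)\in K_r$, together with $u_i\in T_i(x_{i+1},x_i)$ and $v_i\in F_i(x_{i+1},x_i)$, such that
$$\langle\eta_iQ_i(u_i,v_i)+h_i(x_i)-g_i(x_{i+1}),\,g_i(x)-h_i(x_i)\rangle+\frac1{2r}\|g_i(x)-h_i(x_i)\|^2\ge0\tag{3.1}$$
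for the test points $g_i(x)\in K_r$. The hypotheses of [18, Theorem 4.4] include the following.

(H1) $Q_i(\cdot,v)$ is $\zeta_i$-Lipschitz for every $v$.

(H2) $\widehat D(T_i(x,y),T_i(x',y'))\le\xi_i\|x-x'\|$ for all $x,x',y,y'$. In particular $T_i(x,y)$ does not depend on $y$, and we write $T_i(x)$.

(H3) For every $v$, the mapping $x\mapsto Q_i(T_i(x),v)$ satisfies (1.1) with constants $\kappa_i,\lambda_i>0$.

We have stated (H3) with the second argument of $Q_i$ held fixed, which is how it is used in [18, (4.19)]. Under these hypotheses
$$A_{i,v}(x)=\overline{Q_i(T_i(x),v)}\tag{3.2}$$
is $\zeta_i\xi_i$-Lipschitz and $(\kappa_i,\lambda_i)$-relaxed cocoercive. Conversely, every member of $\mathcal R_L(H)$ arises in this way, with $Q_i(u,v)=u$.

LEMMA 3.1. *Inequality (1.1) is equivalent to*
$$\|u-v+a(x-y)\|\ge c\|x-y\|.\tag{3.3}$$
*Let $A\in\mathcal R_L(\mathbb R^n)$, $S=A+aI$ and $E=S(\mathbb R^n)$. Then $E$ is closed, and $f=S^{-1}:E\to\mathbb R^n$ is single-valued, $c^{-1}$-Lipschitz, proper and open.*

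*Proof.* Divide (1.1) by $\kappa$ and complete the square, using $c^2-a^2=\lambda/\kappa$. This gives (3.3), so $f$ is single-valued and $c^{-1}$-Lipschitz. Since $S$ has closed graph, it follows that $E$ is closed. Finally, $S$ is $(L+a)$-Lipschitz with compact values, which makes $f$ open and proper. □

LEMMA 3.2. *Let $t>1$ and $L=L_t$. There is $\beta\in(0,1)$ with $|\beta L-a|<c$ such that the linear coordinates*
$$X=Lx+\beta u,\qquad Y=u+\beta Lx$$
*on $H\times H$ satisfy*
$$X-\beta Y=(1-\beta^2)Lx,\tag{3.4}$$
$$\|X\|^2-\|Y\|^2=(1-\beta^2)\big(L^2\|x\|^2-\|u\|^2\big),\tag{3.5}$$
$$t^2\|Y\|^2-\|X\|^2=(t^2-\beta^2)\big(\|u+ax\|^2-c^2\|x\|^2\big).\tag{3.6}$$

*Proof.* Identities (3.4) and (3.5) hold for every $\beta$. By the definition of $L_t$, we have $L>a+c$ and $L^2+c^2-a^2=cL(t+1/t)$. Put
$$\alpha_\pm=\operatorname{artanh}\frac{c\pm a}{L},\qquad\beta=\tanh\frac{\alpha_+-\alpha_-}2.$$
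The addition formula gives $\tanh(\alpha_++\alpha_-)=2/(t+1/t)$, so $\tanh\frac{\alpha_++\alpha_-}2=1/t$. The increasing function
$$\varphi(s)=\frac{s+\beta L}{L+\beta s}=\tanh\Big(\operatorname{artanh}\frac sL+\operatorname{artanh}\beta\Big),\qquad|s|<L,$$
therefore satisfies $\varphi(c-a)=1/t$ and $\varphi(-c-a)=-1/t$. Since $\varphi(-\beta L)=0$, we get $|\beta L-a|<c$. The same two values of $\varphi$ give
$$tY-X=(t-\beta)\big(u-(c-a)x\big),\qquad tY+X=(t+\beta)\big(u+(c+a)x\big).$$
The inner product of these two equalities is (3.6). □

## 4. Main results

LEMMA 4.1. *Let $F:H\to CB(H)$ be $q$-Lipschitz with $0<q<1$, and let $u_0\in F(x_0)$. For every $\theta>0$ there is $p\in F(p)$ with*
$$\Big\|p-\frac{u_0-q^2x_0}{1-q^2}\Big\|\le\frac{q}{1-q^2}\|u_0-x_0\|+\theta.\tag{4.1}$$
*In particular,*
$$\|p-x_0\|\ge\frac{\|u_0-x_0\|}{1+q}-\theta.\tag{4.2}$$
*If $\dim H<\infty$, there is $p\in F(p)$ with $\|p-u_0\|\le q\|p-x_0\|$.*

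*Proof.* Put $w=u_0-q^2x_0$ and $\delta=(1-q^2)\theta$. On $H\times H$ define
$$\rho(x,u)=\sqrt{\|u-q^2x-w\|^2+\delta^2},\qquad\Phi(x,u)=\rho(x,u)+q\|u-x\|.$$
Let
$$M=\Phi(x_0,u_0)=\delta+q\|u_0-x_0\|,\qquad\mu=\frac{(1-q^2)\delta^2}{4M^2},$$
and fix $0<\sigma<q\mu/2$. By Lemma 2.2 there is $(x,u)$ in the graph of $F$ such that $\Phi(x,u)\le M$ and
$$\Phi(x+h,u+k)\ge\Phi(x,u)-\sigma(\|h\|+\|k\|)\quad\text{whenever }u+k\in F(x+h).\tag{4.3}$$

Suppose that $u\ne x$, and put
$$e=\frac{u-x}{\|u-x\|},\qquad b=\frac{u-q^2x-w}{\rho(x,u)}.$$
Then $\Phi$ is Fréchet differentiable at $(x,u)$, with derivative
$$(h,k)\mapsto\langle b+qe,k\rangle-q\langle qb+e,h\rangle.$$
Moreover,
$$\|qb+e\|^2-\|b+qe\|^2=(1-q^2)(1-\|b\|^2)=\frac{(1-q^2)\delta^2}{\rho(x,u)^2}\ge4\mu.$$
Both norms on the left are at most $2$, so $\|qb+e\|-\|b+qe\|\ge\mu$.

For $s>0$ take $h=s(qb+e)/\|qb+e\|$. Since $F$ is $q$-Lipschitz, there is $k$ with $u+k\in F(x+h)$ and $\|k\|\le qs+s^2$. As $s\to0$,
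$$\Phi(x+h,u+k)-\Phi(x,u)\le-q\mu s+o(s).$$
By (4.3), the left side is at least $-2\sigma s$ for small $s$. This contradicts the choice of $\sigma$.

Hence $p=x=u$ is a fixed point, and $\|(1-q^2)p-w\|\le\Phi(p,p)\le M$, which is (4.1). The centre of the ball in (4.1) lies at distance $\|u_0-x_0\|/(1-q^2)$ from $x_0$, and (4.2) follows.

In finite dimensions the fixed point set is closed and balls are compact, so we may take $\theta=0$ in (4.1). Squaring and expanding shows that the resulting inequality is equivalent to $\|p-u_0\|\le q\|p-x_0\|$. □

Nadler's iteration bounds $\|p-x_0\|$ from above. It is the lower bound (4.2) that gives single-valuedness, and it does so in a stable form.

THEOREM 4.2. *Let $\kappa,\lambda,L>0$.*

(a) *Suppose that $\kappa L^2<L+\lambda$. Let $A:H\to CB(H)$ be $L$-Lipschitz and satisfy, for some $\varepsilon\ge0$,*
$$\langle u-v,x-y\rangle\ge-\kappa\|u-v\|^2+\lambda\|x-y\|^2-\varepsilon\tag{4.4}$$
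*whenever $u\in A(x)$ and $v\in A(y)$. Then*
$$\operatorname{diam}A(x)\le2L\sqrt{\frac{\varepsilon}{L+\lambda-\kappa L^2}}\qquad\text{for all }x\in H.$$
*In particular, every member of $\mathcal R_L(H)$ is single-valued.*

(b) *Suppose that $\kappa L^2\ge L+\lambda$ and $\dim H=\infty$. For every $C\in CB(H)$ there is $A\in\mathcal R_L(H)$ all of whose values are isometric to $C$.*

*Proof.* (a) Let $u,u'\in A(x)$, and take $\tau>L$ so close to $L$ that $\tau+\lambda-\kappa\tau^2>0$. The mapping
$$F(y)=x+\tau^{-1}\big(u-A(y)\big)$$
is $q$-Lipschitz with $q=L/\tau<1$. Apply Lemma 4.1 with $x_0=x$ and $u_0=x+(u-u')/\tau$. For each $\theta>0$ we obtain a fixed point $p$ with
$$\|p-x\|\ge\frac{\|u-u'\|}{\tau+L}-\theta.$$
The relation $p\in F(p)$ means that $u-\tau(p-x)\in A(p)$. Applying (4.4) to this element and to $u\in A(x)$, we get
$$(\tau+\lambda-\kappa\tau^2)\|p-x\|^2\le\varepsilon.$$
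Now let $\theta\to0$ and then $\tau\to L$.

(b) Choose linear isometries $U,V:H\to H$ with orthogonal ranges, and put
$$A(x)=cUx-ax+V(C).$$
This mapping is $(a+c)$-Lipschitz, and $a+c=L_1\le L$. If $u\in A(x)$ and $v\in A(y)$, then $u-v+a(x-y)$ is the sum of $cU(x-y)$ and a vector orthogonal to it. Hence (3.3) holds. □

COROLLARY 4.3. *Assume* (H1)–(H3) *and $\kappa_i\zeta_i^2\xi_i^2<\zeta_i\xi_i+\lambda_i$. Then, for all $x,v\in H$, the vector $Q_i(u,v)$ is the same for every $u\in T_i(x)$. Thus the choice of $u_i$ has no effect on the system (3.1).*

*Proof.* Apply Theorem 4.2(a) to the mapping (3.2). □

REMARK 4.4. The contraction argument in [18, (4.26)–(4.29)] needs
$$1-2\eta_i(\lambda_i-\kappa_i\zeta_i^2\xi_i^2)+\eta_i^2\zeta_i^2\xi_i^2<1.$$
This forces $\kappa_i\zeta_i^2\xi_i^2<\lambda_i$, so Corollary 4.3 applies whenever that argument does. The corollary places no restriction on the mappings $F_i$.

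We now turn to finite dimensions, with $S$, $E$ and $f$ as in Lemma 3.1. The next proof lifts rays, as is done for planar Lipschitz quotients in [1,8].

LEMMA 4.5. *Every $A\in\mathcal R_L(\mathbb R^2)$ is finite-valued.*

*Proof.* Let $z_1,\dots,z_m$ be distinct points of $S(x_0)$, and let $e$ be a unit vector. For each $j$ there is an $(L+a)$-Lipschitz curve $\gamma_j:[0,\infty)\to E$ with
$$\gamma_j(0)=z_j,\qquad f(\gamma_j(s))=x_0+se.$$
To obtain it, choose successive nearest points in the sets $S(x_0+le/k)$, $l=1,2,\dots$, and interpolate linearly. Then let $k\to\infty$, using the Arzelà–Ascoli theorem and the closedness of the graph.

These curves are injective, and two of them can meet only at equal parameters. If $\gamma_i$ and $\gamma_j$ first meet at $s_0>0$, then
$$\gamma_i([s_0/2,s_0])\cup\gamma_j([s_0/2,s_0])\cup\gamma_i([s_0,2s_0])$$
is a triod, which $f$ maps into the open ray from $x_0$ in direction $e$. Triods that belong to different directions are disjoint. By Proposition 2.3(a), the $m$ curves are pairwise disjoint for all but countably many $e$. Hence $\#S(x)\ge m$ for almost every $x$.

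The set $S(B(x_0,R))$ lies in a disc of radius $(L+a)R+\operatorname{diam}S(x_0)$. The area formula for the $c^{-1}$-Lipschitz mapping $f$ therefore gives
$$m\pi R^2\le\int_{B(x_0,R)}\#S(x)\,dx\le c^{-2}\pi\big((L+a)R+\operatorname{diam}S(x_0)\big)^2.$$
Letting $R\to\infty$, we find $m\le(L+a)^2/c^2$. □

The next lemma is a form of invariance of domain. Its cohomological step follows the method of Väisälä [19].

LEMMA 4.6. *If $n\ge2$ and $A\in\mathcal R_L(\mathbb R^n)$ is finite-valued, then $E=\mathbb R^n$.*

*Proof.* Suppose not. Then $\partial E$ is a nonempty closed subset of $E$. Let $D_k$ be the set of $z\in\partial E$ whose fibre $S(f(z))$ contains no $z'$ with $0<\|z'-z\|<1/k$. These sets cover $\partial E$, and they are closed because $S\circ f$ is continuous in the Hausdorff metric. By Baire's theorem there are $k$, a point $z_0\in\partial E$ and $0<\delta<1/(2k)$ such that $\partial E\cap B(z_0,\delta)\subset D_k$.

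The compact set $f(E\cap\partial B(z_0,\delta))$ does not contain $f(z_0)$. Choose an open ball $B$ about $f(z_0)$ that misses it, and put
$$W=B(z_0,\delta)\cap f^{-1}(B),\qquad Z=f(W\cap\partial E).$$
The mapping $f:W\to B$ is proper and open, hence onto. The set $Z$ is nonempty and closed in $B$. By the choice of $\delta$, each point of $Z$ has exactly one preimage in $W$. Consequently $W\cap f^{-1}(B\setminus Z)=W\setminus\partial E$, and this set is open in $\mathbb R^n$.

For each component $V$ of $B\setminus Z$, choose a component $W_V$ of $W\cap f^{-1}(V)$. Proposition 2.3(b) applies to $f:W_V\to V$. Let $m_V\ge1$ be the absolute value of its degree.

*Case 1: $m_V=1$ for every $V$.* Each $f:W_V\to V$ is then a homeomorphism. Their inverses, together with the unique preimages over $Z$, define a right inverse $s:B\to W$ of $f$. It is continuous on $B\setminus Z$. It is also continuous at the points of $Z$, by properness and the uniqueness of their preimages. By invariance of domain, $s(B)$ is open in $\mathbb R^n$. But $z_0\in s(B)\subset E$, which contradicts $z_0\in\partial E$.

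*Case 2: $m_V\ge2$ for some $V$.* Let $W'$ be the closure of $W_V$ in $W$, and let $V'$ be the closure of $V$ in $B$. The set $V'\setminus V$ is contained in $Z$, and it is nonempty because $B$ is connected and $V\ne B$. We have $f(W')=V'$ and $W'\cap f^{-1}(V)=W_V$. Hence $f:W'\setminus W_V\to V'\setminus V$ is a proper continuous bijection, and so a homeomorphism.

By naturality, the image of the connecting homomorphism
$$H_c^{n-1}(W'\setminus W_V)\longrightarrow H_c^n(W_V)\cong\mathbb Z$$
lies in $f^*H_c^n(V)=m_V\mathbb Z$. Exactness gives $H_c^n(W')\ne0$. However, $W'$ is connected and locally compact. It is not open, since it lies in $E$ and meets $\partial E$. This contradicts Proposition 2.3(c). □

THEOREM 4.7. *Let $n\ge2$ and $m\ge2$ be integers.*

(a) *Let $t>1$, and let $A\in\mathcal R_{L_t}(\mathbb R^n)$ be finite-valued. Then $\#A(x)\le t^{n-1}$ for all $x$. If $t<2$, then $A$ is single-valued.*

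(b) *Some $A\in\mathcal R_L(\mathbb R^2)$ has a value with at least $m$ points if and only if $L\ge L_m$. For $L=L_m$ there is such an $A$ with $\#A(x)=m$ for all $x\ne0$.*

(c) *The class $\mathcal R_L(\mathbb R^n)$ contains a finite-valued mapping that is not single-valued if and only if $L\ge L_2$.*

*Proof.* (a) Put $L=L_t$. By Lemmas 3.1 and 4.6, $f$ is a proper open mapping of $\mathbb R^n$ with finite fibres. Proposition 2.3(b) gives $\#A(x)\le|\deg f|$.

The graph of $A$ is parametrized by $z\in\mathbb R^n$ through $x=f(z)$ and $u=z-af(z)$. In the coordinates of Lemma 3.2,
$$Y=z+(\beta L-a)f(z).$$
The last term is a contraction, since $|\beta L-a|<c$. Thus $z\mapsto Y$ is a homeomorphism of $\mathbb R^n$, and the graph has the form $X=g(Y)$ for some $g:\mathbb R^n\to\mathbb R^n$. By (3.3) and (3.6), applied to differences of points of the graph, $g$ is $t$-Lipschitz. By (3.4),
$$(1-\beta^2)Lf(z)=g(Y)-\beta Y.\tag{4.5}$$
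In particular $\|x\|=O(1+\|Y\|)$ on the graph.

With $C=\max_{v\in A(0)}\|v\|$, we also have $\|u\|\le L\|x\|+C$ on the graph. Hence (3.5) gives $\|g(Y)\|^2\ge\|Y\|^2-2CL\|x\|-C^2$, and so
$$\liminf_{\|Y\|\to\infty}\frac{\|g(Y)\|}{\|Y\|}\ge1.\tag{4.6}$$
Since $\beta<1$, the homotopy $g(Y)-s\beta Y$, $0\le s\le1$, is proper. It follows from (4.5) that $|\deg f|=|\deg g|$.

For large $R$, the degree of $g$ equals that of
$$\omega_R:S^{n-1}\to S^{n-1},\qquad\omega_R(v)=\frac{g(Rv)}{\|g(Rv)\|}.$$
By (4.6), $\omega_R$ multiplies lengths of curves by at most $t+o(1)$ as $R\to\infty$. Both assertions now follow from Proposition 2.3(d).

(b) If $L<L_m$, choose $t\in(1,m)$ with $L\le L_t$. Lemma 4.5 and part (a) give $\#A(x)\le t<m$.

For the converse it suffices to treat $L=L_m$. Use Lemma 3.2 with $t=m$, identify $\mathbb R^2$ with $\mathbb C$, and let $w(\rho e^{i\vartheta})=\rho e^{im\vartheta}$. The identity
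$$|\rho e^{i\vartheta}-\rho'e^{i\vartheta'}|^2=(\rho-\rho')^2+4\rho\rho'\sin^2\frac{\vartheta-\vartheta'}2$$
shows that $w$ is $m$-Lipschitz and that the set-valued mapping $w^{-1}$ is $1$-Lipschitz. Define
$$A(x)=\{u\in\mathbb C:\ Lx+\beta u=w(u+\beta Lx)\}.$$
Its graph is $\{X=w(Y)\}$, so (3.6) shows that $A$ satisfies (3.3).

By (3.4), the points of $A(x)$ correspond bijectively to the solutions $Y$ of
$$w(Y)-\beta Y=(1-\beta^2)Lx.$$
The left side is continuous and positively homogeneous. Its modulus is at least $(1-\beta)|Y|$, and its winding number on the unit circle is $m$. Thus every $A(x)$ is nonempty and compact, and $\#A(x)\ge m$ for $x\ne0$.

It remains to show that $A$ is $L$-Lipschitz. Let $u\in A(x)$, and let $(X,Y)$ be the coordinates of $(x,u)$. Given $x'$, put $y'=(1-\beta^2)Lx'$. The mapping $F=y'+\beta w^{-1}$ is $\beta$-Lipschitz, and $y'+\beta Y\in F(X)$. The last assertion of Lemma 4.1 gives a fixed point $X'=y'+\beta Y'$, with $w(Y')=X'$, such that
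$$\beta|Y'-Y|=|X'-(y'+\beta Y)|\le\beta|X'-X|.$$
Then $u'=Y'-\beta Lx'$ belongs to $A(x')$, and $(x',u')$ has coordinates $(X',Y')$. By (3.5), $|u'-u|\le L|x'-x|$. Hence $A\in\mathcal R_L(\mathbb R^2)$. Lemma 4.5 and part (a) now give $\#A(x)\le m$, with equality for $x\ne0$.

(c) If $L<L_2$, apply (a) with some $t\in(1,2)$ such that $L\le L_t$. If $L\ge L_2$, let $A$ be the planar mapping constructed in (b) for $m=2$, and define
$$\widetilde A(x,y)=A(x)\times\{(c-a)y\},\qquad(x,y)\in\mathbb R^2\times\mathbb R^{n-2}.$$
The second factor satisfies (3.3) with equality and has Lipschitz constant at most $c-a<L$. Therefore $\widetilde A\in\mathcal R_L(\mathbb R^n)$. It is finite-valued and has two values whenever $x\ne0$. □
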